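\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\ind}{\mathbf 1}

\title{\Large A Short Proof of the Tail Approximation for Combined $p$-Values under Marginal and Pairwise Tail Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Heavy-tailed combination tests are calibrated by replacing the tail of a weighted sum with a sum of marginal tails. Yang and Xue (2026) justified this for dependent, approximately uniform $p$-values in fixed or diverging dimension. They assume comparable weights, a regular transformation, small relative error in the marginal tails, and negligible pairwise joint tails. This paper gives a short, self-contained proof of their theorem under the same assumptions. The proof takes the expectation of one deterministic counting inequality. It treats the upper and lower bounds together and uses the dependence condition once, at one pair of thresholds. Under the same assumptions, the inequality also shows that the combination test is asymptotically equivalent to a weighted Bonferroni test. For the Cauchy, half-Cauchy, and power transformations, it widens the range of dimension growth obtained by Yang and Xue for statistics with accurate marginal tails and with joint tails dominated by a Gaussian or chi-square model whose correlations stay away from $\pm1$.
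\end{abstract}

\noindent\textbf{Keywords:} Bonferroni-type inequality; Combination test; Single big jump.

\section{Introduction}

Testing a global null hypothesis by merging several $p$-values goes back to \citet{fisher} and \citet{tippett}, whose calibrations assume independence. Tests computed from the same data are seldom independent, and this has drawn attention to averages of heavy-tailed transformations of the $p$-values. Examples include the Cauchy combination test (CCT) of \citet{liuxie}, the harmonic mean $p$-value (HMP) studied by \citet{wilson}, and the generalized means of \citet{vovk}.

The null tails of these statistics were first studied for exactly uniform $p$-values. \citet{liuxie} treated the CCT for pairwise normal statistics, and \citet{fang} considered regularly varying transformations. \citet{long} and \citet{gui} replaced normality with conditions on joint tails. Recently, \citet{yangxue} allowed the $p$-values to be only approximately uniform. For a decreasing transformation $h$, weights $w_i$ that sum to one, and a fixed or diverging number $d$ of tests, their main theorem states that
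\begin{equation}\label{eq:intro}
\Pr\Big\{\sum_{i=1}^d w_ih(P_{n,i})>t_n\Big\}\sim\sum_{i=1}^d h^{-1}(t_n/w_i).
\end{equation}
It requires weights of order $1/d$, regularity of $h$, relative accuracy of the marginal tails, and negligible pairwise joint tails.

Relations such as \eqref{eq:intro} express the principle of a single big jump, which is well established for dependent summands in applied probability \citep{chenyuen,geluk,zhang}. The usual proofs cut the rejection event into pieces and estimate the pieces from above and from below. Joint tails then enter several times, because moderate summands can add up to a rejection, large summands can occur together, and a negative summand can cancel a large one.

Our main contribution is a proof of the theorem of Yang and Xue (Theorem~\ref{thm:main}) in which these effects need not be distinguished. We compare the indicator of rejection with the number of weighted summands above $t_n$. Neither exceeds the number of \emph{unweighted} summands above $t_n$, and this observation leads in a few lines to a deterministic bound on their difference (Lemma~\ref{lm:count}). The theorem follows by taking expectations. The error events in the bound are those of the earlier proofs, and the method of integrating a pointwise inequality for a sum is taken from \citet{jak} and \citet{jakros}. Section~3.2 makes the comparison precise.

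Our second contribution is to record what the shorter proof gives in addition. It needs only summed forms of the marginal and pairwise conditions, and under these it yields equivalence with a weighted Bonferroni test (Corollary~\ref{cor:summed}). For the standard transformations and the Gaussian and chi-square reference models of Yang and Xue, the summed conditions can be checked without their localization argument. Under their assumptions of marginal accuracy and joint-tail domination, this allows a wider range of dimensions (Corollary~\ref{cor:rate}).

Section~2 fixes the notation. Section~3 states the theorem and the counting inequality, Section~4 gives the explicit rates, and Section~5 concludes. All proofs are in the supplement that follows. The whole proof of the theorem is in Sections~S.1 and~S.2, and it uses no outside result.

\section{Preliminaries}

We work in the setting of \citet{yangxue}. There are $d=d_n$ test statistics $S_{n,1},\ldots,S_{n,d}$, with $p$-values $P_{n,i}=1-F_i(S_{n,i})\in(0,1)$. Here $F_i$ is a continuous reference distribution function, which may differ from the true one. The weights satisfy
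\begin{equation}\label{eq:weights}
\sum_{i=1}^dw_i=1\qquad\text{and}\qquad c/d<w_i<C/d
\end{equation}
for constants $0<c<C<\infty$. Given a decreasing function $h:(0,1)\to\mathbb R$, put
\[
X_{n,i}=h(P_{n,i})\qquad\text{and}\qquad T_n=\sum_{i=1}^dw_iX_{n,i}.
\]
The results of Section~3 depend only on the real random variables $X_{n,i}$, so they apply equally to two-sided $p$-values. Sums and maxima over $i\ne j$ run over ordered pairs and are zero when $d=1$.

The standard transformations are the Cauchy, half-Cauchy, and power transformations,
\[
h_C(p)=\cot(\pi p),\qquad h_{HC}(p)=\cot(\pi p/2),\qquad h_r(p)=p^{-r}\quad(r>0).
\]
The CCT uses $h_C$, and the HMP uses $h_1$.

\section{Main Results}

Section~3.1 states the theorem. Section~3.2 presents the inequality that proves it.

\subsection{The General Tail Approximation}

Let $t_n\to\infty$ and $\delta_n\to0$ with $t_n\delta_n\to\infty$. Fix $K_0>\max\{C,2/c\}$ and write $I_n=(t_n\delta_n/K_0,\,K_0dt_n)$. The three conditions below are those of \citet{yangxue}, with the uniformity written out.

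\begin{itemize}
\item[(A0)] The function $h$ is continuous and decreasing, and it maps some interval $(0,p_h]$ one-to-one onto a half-line $[u_h,\infty)$. Denote the inverse on this half-line by $q=h^{-1}$, and let $Q_n=\sum_{i=1}^dq(t_n/w_i)$. These satisfy
\begin{equation}\label{eq:scale}
\sup_{a\in[1/C,1/c]}q(at_n)=O(Q_n)
\end{equation}
and, for each choice of sign,
\begin{equation}\label{eq:stable}
\max_{1\le i\le d}\left|\frac{q\{(1\pm\delta_n)t_n/w_i\}}{q(t_n/w_i)}-1\right|\longrightarrow0.
\end{equation}

\item[(A1)] The marginal tails agree with $q$ to first order:
\[
\max_{1\le i\le d}\ \sup_{u\in I_n}\left|\frac{\Pr(X_{n,i}>u)}{q(u)}-1\right|\longrightarrow0.
\]

\item[(A2)] The pairwise joint tails are negligible:
\[
\max_{i\ne j}\ \sup_{u,v\in I_n}\frac{d^2\Pr(X_{n,i}>u,\ |X_{n,j}|>v)}{q(u)\wedge q(v)}\longrightarrow0.
\]
\end{itemize}

\begin{theorem}[Yang and Xue, 2026, Theorem 1]\label{thm:main}
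Let $d=d_n$ be fixed or diverging, let the weights satisfy \eqref{eq:weights}, and let $t_n\to\infty$, $\delta_n\to0$, and $t_n\delta_n\to\infty$. Under Conditions (A0), (A1), and (A2),
\[
\frac{\Pr(T_n>t_n)}{\sum_{i=1}^dh^{-1}(t_n/w_i)}\longrightarrow1.
\]
\end{theorem}

\subsection{A Counting Inequality}

By (A1), the denominator in Theorem~\ref{thm:main} is asymptotic to the expected number of weighted summands above $t_n$. The next lemma compares that number with the indicator of rejection. It is a statement about real numbers.

\begin{lemma}[Counting inequality]\label{lm:count}
Let $x_1,\ldots,x_d\in\mathbb R$, let $w_1,\ldots,w_d\ge0$ sum to one, and let $t>0$ and $0<\delta\le1$. Put $T=\sum_iw_ix_i$ and $M=\#\{i:w_ix_i>t\}$. Then
\begin{equation}\label{eq:count}
\begin{split}
\big|\ind\{T>t\}-M\big|\le{}&\sum_{i=1}^d\ind\{(1-\delta)t<w_ix_i\le(1+\delta)t\}\\
&+\sum_{i\ne j}\ind\{x_i>t,\ |x_j|>\delta t\}.
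\end{split}
\end{equation}
\end{lemma}

With $x_i=X_{n,i}$, the expectation of the first sum involves only marginal laws, and it is $o(Q_n)$ by (A1) and \eqref{eq:stable}. The expectation of the second sum is $o(Q_n)$ by (A2) and \eqref{eq:scale}. Thus the separation of marginal error from dependence, which Yang and Xue emphasize, holds at every sample point. Neither sum can be given a coefficient smaller than one.

\begin{example}[Cases of equality]
Take $d=2$, $w_1=w_2=1/2$, $t=1$, and $\delta=1/2$. At $x=(2,1/2)$, a small summand carries $T$ over the threshold. The left side of \eqref{eq:count} is $1$, and the two sums are $1$ and $0$. At $x=(4,-4)$, a large summand is cancelled. The left side is again $1$, and the two sums are $0$ and $1$.
\end{example}

Three earlier arguments are close to ours. The first is that of \citet{liuxie}, also used by \citet{long}. It splits the rejection event according to whether some weighted summand exceeds $(1+\delta)t$. One part is bounded by a boundary term and a joint-tail term. The other is treated by the second-order Bonferroni inequality, with one further joint-tail estimate for overlaps and another for cancellation. The first sum in \eqref{eq:count} corresponds to their boundary term, while the second replaces all three joint-tail estimates.

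The second is the proof of Theorem~3.4 in \citet{zhang}, written for fixed $d$. It is the simplest earlier argument of this kind that we know, and its exceptional event is built from pair events like those in \eqref{eq:count}. Zhang removes that event, divides the rest of the rejection event into $d$ disjoint pieces, and bounds each piece from above and then from below, using the joint-tail estimate a second time for the lower bound. Lemma~\ref{lm:count} dispenses with the removal, the partition, and the separate lower bound.

The third is the Bonferroni-type inequality of \citet[Lemma~3.2]{jak} and \citet{jakros}. In its simplest case, it bounds $|\Pr(\sum_iZ_i>t)-\sum_i\Pr(Z_i>t)|$ by a multiple of $\sum_{i\ne j}\Pr(Z_i\ne0,Z_j\ne0)$. It is applied to truncated summands, so further steps are needed to introduce and remove the truncation. Moreover, truncating $|X_{n,i}|$ produces pairs of large negative values, which (A2) does not control. Lemma~\ref{lm:count} is a variant that needs no truncation and in which one member of each pair exceeds $t$.

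Yang and Xue defer their own proof to a supplement that we have not seen, so our step-by-step comparison is limited to these three arguments.

The proof of Theorem~\ref{thm:main} uses (A0)--(A2) only to control the expectations in \eqref{eq:count}. The following summed conditions are therefore enough.

\begin{itemize}
\item[(B1)] For each choice of sign, $\sum_{i=1}^d\Pr\{w_iX_{n,i}>(1\pm\delta_n)t_n\}\sim Q_n$.
\item[(B2)] $\sum_{i\ne j}\Pr(X_{n,i}>t_n,\ |X_{n,j}|>\delta_nt_n)=o(Q_n)$.
\end{itemize}

\begin{corollary}[Summed conditions and Bonferroni equivalence]\label{cor:summed}
Let the $X_{n,i}$ be real random variables, and let the weights be nonnegative with sum one. Suppose that (B1) and (B2) hold for some sequences $t_n>0$, $\delta_n\in(0,1]$, and $Q_n>0$. Then $\Pr(T_n>t_n)\sim Q_n$, and the probability that exactly one of the events
\[
\{T_n>t_n\}\qquad\text{and}\qquad\Big\{\max_{1\le i\le d}w_iX_{n,i}>t_n\Big\}
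\]
occurs is $o(Q_n)$. In particular, both conclusions hold under the assumptions of Theorem~\ref{thm:main}.
\end{corollary}

In the setting of Theorem~\ref{thm:main} and for large $n$, the second event says that $P_{n,i}<q(t_n/w_i)$ for some $i$. It is the rejection event of a weighted Bonferroni test with nominal level $Q_n$. An equivalence of this kind was established by \citet{gui} for a fixed number of pairwise normal statistics.

\section{Explicit Rates under Asymptotic Calibration}

Since (B2) involves one pair of thresholds, it is easy to check in the reference models of \citet[Section~4.1]{yangxue}. Let $h$ be $h_C$, $h_{HC}$, or $h_r$ with fixed $r>0$, and put $r=1$ in the first two cases. Let the weights satisfy \eqref{eq:weights}, let $t_n\to\infty$, and take $\delta_n=1/\log t_n$.

Let $Y_{n,1},\ldots,Y_{n,d}$ be standard Gaussian vectors in $\mathbb R^\nu$. Assume that each pair is jointly Gaussian with cross-covariance $\rho_{n,ij}$ times the identity, where $|\rho_{n,ij}|\le\rho_0$ for a fixed $\rho_0<1$. Gaussian calibration corresponds to $\nu=1$, $U_{n,i}=Y_{n,i}$, and $F_i=\Phi$. Chi-square calibration corresponds to $U_{n,i}=\|Y_{n,i}\|^2$ and $F_i=F_{\chi^2_\nu}$. In both cases, write $X^*_{n,i}=h\{1-F_i(U_{n,i})\}$ for the transformed reference variables.

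\begin{itemize}
\item[(B3)] There is a constant $K$ such that, for all large $n$ and all $i\ne j$,
\[
\Pr(X_{n,i}>t_n,\ |X_{n,j}|>\delta_nt_n)\le K\Pr(X^*_{n,i}>t_n,\ |X^*_{n,j}|>\delta_nt_n).
\]
\end{itemize}
This follows from Condition (A3)(c) of Yang and Xue, which asks for such domination at all thresholds in $I_n$ and for each sign of $X_{n,j}$.

\begin{corollary}[Gaussian and chi-square calibration]\label{cor:rate}
In either setting above, suppose that (A1) and (B3) hold and that, for some fixed $\eta\ge0$,
\begin{equation}\label{eq:rate}
d=O(t_n^\eta)\qquad\text{and}\qquad(1+r)\eta<\frac{1-\rho_0}{1+\rho_0}.
\end{equation}
Then $\Pr(T_n>t_n)\sim\sum_{i=1}^dh^{-1}(t_n/w_i)$.
\end{corollary}

Corollaries~2 and~3 of \citet{yangxue} require $r\ge1$ when $d$ diverges, together with
\[
\rho_0\sqrt{1+(1+2r)\eta}+\sqrt{2r(1-\rho_0^2)\eta}<1.
\]
The first term is at least $\rho_0$, so this inequality forces $2r\eta<(1-\rho_0)/(1+\rho_0)$. It therefore implies the inequality in \eqref{eq:rate} when $r\ge1$, and fixed $d$ is covered by $\eta=0$. The converse fails. For the CCT with $\rho_0=1/2$, condition \eqref{eq:rate} admits every $\eta<1/6$, whereas their condition excludes $\eta=1/8$. Corollary~\ref{cor:rate} also allows $r<1$ with diverging $d$. We do not claim that \eqref{eq:rate} is optimal.

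\section{Conclusion}

Under its original assumptions, the tail approximation of Yang and Xue follows from the expectation of one counting inequality. The same argument covers fixed and diverging dimension, as well as signed and nonnegative transformations. It also shows that dependence needs to be controlled only at the thresholds $t_n$ and $\delta_nt_n$, and only after summing over pairs. For statistics that are not exactly Gaussian or chi-square, the marginal condition (A1) and the domination condition (B3) must still be verified in each application.

\appendix
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\section*{Supplement: Proofs}

\subsection{Proof of Lemma~\ref{lm:count}}

Let $L=\{i:x_i>t\}$. Since $T\le\max_ix_i$ and $0\le w_i\le1$, both $\ind\{T>t\}$ and $M$ lie in $[0,|L|]$. So \eqref{eq:count} holds whenever its right side is at least $|L|$.

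If the right side is smaller than $|L|$, then there is an $i\in L$ for which all the terms with first index $i$ vanish. That is,
\[
w_ix_i\notin\big((1-\delta)t,\,(1+\delta)t\big]\qquad\text{and}\qquad|x_j|\le\delta t\ \text{ for all }j\ne i.
\]
The second property gives $M=\ind\{w_ix_i>t\}$ and $|T-w_ix_i|\le\delta t$. By the first, it follows that $T>t$ exactly when $w_ix_i>t$. Hence the left side of \eqref{eq:count} is zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $t=t_n$, $\delta=\delta_n$, and $X_i=X_{n,i}$, and take $n$ so large that $0<\delta\le1/2$ and $q$ is defined on $I_n$. By \eqref{eq:weights}, we have $c<1<C$, and the thresholds $\delta t$, $t$, and $(1+\theta\delta)t/w_i$ with $\theta\in\{-1,0,1\}$ all lie in $[\delta t,\,2dt/c]\subset I_n$. Thus (A1) and \eqref{eq:stable} give
\begin{equation}\label{eq:marg}
m_\theta:=\sum_{i=1}^d\Pr\{w_iX_i>(1+\theta\delta)t\}=\{1+o(1)\}Q_n,\qquad\theta\in\{-1,0,1\}.
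\end{equation}
Condition (A2) at $(u,v)=(t,\delta t)$ and \eqref{eq:scale} at $a=1$ give
\begin{equation}\label{eq:pair}
\Delta:=\sum_{i\ne j}\Pr(X_i>t,\ |X_j|>\delta t)=o\{q(t)\}=o(Q_n).
\end{equation}
Taking expectations in \eqref{eq:count} with $x_i=X_i$, we obtain
\begin{equation}\label{eq:final}
|\Pr(T_n>t)-m_0|\le m_{-1}-m_1+\Delta=o(Q_n).
\end{equation}
Since $m_0\sim Q_n$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:summed}}

Define $m_\theta$ and $\Delta$ as above. Since $m_1\le m_0\le m_{-1}$, Condition (B1) is equivalent to \eqref{eq:marg}, and (B2) is \eqref{eq:pair}. In particular, both hold under the assumptions of Theorem~\ref{thm:main}. They imply \eqref{eq:final}, and hence $\Pr(T_n>t_n)\sim Q_n$. When exactly one of the two events occurs, the left side of \eqref{eq:count} is at least $1$. The probability of this is at most the expectation of the right side, which is $m_{-1}-m_1+\Delta=o(Q_n)$. \qed

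\subsection{Proof of Corollary~\ref{cor:rate}}

We use the Gaussian hypercontractive inequality of \citet{nelson} in its two-function form \citep[Chapter~11]{odonnell}, applied to indicators. It states that if $Y$ and $Y'$ are jointly Gaussian standard vectors in $\mathbb R^\nu$ with cross-covariance $\rho$ times the identity, and $0\le\rho\le\rho_0$, then for all Borel sets $A$ and $B$,
\begin{equation}\label{eq:nelson}
\Pr(Y\in A,\ Y'\in B)\le\{\Pr(Y\in A)\Pr(Y'\in B)\}^{1/(1+\rho_0)}.
\end{equation}
Replacing $Y'$ by $-Y'$ extends this to $|\rho|\le\rho_0$.

Each of the transformations satisfies $q(u)\sim\kappa u^{-1/r}$ as $u\to\infty$, for a constant $\kappa>0$. Since $t/w_i\ge t$, this gives \eqref{eq:stable} and, by \eqref{eq:weights}, $Q_n\asymp d^{1-1/r}t^{-1/r}$. The derivation of \eqref{eq:marg} used only \eqref{eq:weights}, \eqref{eq:stable}, and (A1), so (B1) holds.

The reference $p$-values are uniform. For large $n$, each of the events $\{X^*_{n,i}>t\}$ and $\{|X^*_{n,j}|>\delta t\}$ therefore has probability at most $2q(\delta t)=t^{-1/r+o(1)}$. By (B3) and \eqref{eq:nelson},
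\[
\frac{\Delta}{Q_n}\le\frac{Kd^2\{2q(\delta t)\}^{2/(1+\rho_0)}}{Q_n}
=\Big\{d^{1+r}\,t^{-(1-\rho_0)/(1+\rho_0)+o(1)}\Big\}^{1/r},
\]
which tends to zero by \eqref{eq:rate}. Thus (B2) holds, and Corollary~\ref{cor:summed} applies. \qed

\end{document}
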